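# Optimal approximation of multivariable functions by a multiple-slit quantum neuron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ezhov, Khromov and Berman proved the universality of a quantum neuron whose paths have independently adjustable lengths. They left open the multi-barrier, multiple-slit system, in which the lengths are geometrically correlated. We show that this system is not universal when every inter-barrier region carries an input, and that one additional region of fixed refractive index makes it universal. With $N$ slits it then approximates positive functions of $d\ge2$ variables and smoothness $s$ with an error of order $N^{-s/\lceil d/2\rceil}$. This order is optimal, however many regions of fixed index are added. For the waveguide model with $U$ distinct paths the optimal order is shown to be $U^{-s/d}$.

## I. Introduction

A wave propagates linearly, but its amplitude depends nonlinearly on the medium. Interference can therefore be used to compute nonlinear functions. Developing a proposal of R. Chrisley [2], Ezhov, Khromov and Berman [1] considered a photon crossing several barriers with slits. The refractive indices between the barriers are the inputs, and the detection probability is the output.

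Their universality theorem concerns a simplified *waveguide model*. It states that every continuous $f\ge0$ on a compact subset of $\mathbf R^d$ is a uniform limit of functions $|g|^2$, where

$$g(x)=\sum_{u=1}^{U}\frac{k_u}{l_u^1\cdots l_u^d\,\theta_u}\exp\{i\omega(l_u^1x_1+\dots+l_u^dx_d+\theta_u)\}. \tag{1}$$

Here the $k_u$ are positive integers, and the positive lengths $l_u^j,\theta_u$ are independent. No rate is given. The system with slits is explicitly left untreated, because moving one slit changes many paths at once. It is discussed again in [3], but to our knowledge its universality has not been decided.

Much more is now known about models with freely adjustable elements. One qubit with repeated uploading of the data is universal [4], and error bounds are available for parameterized quantum circuits [5]. Encoding the input in a linear scattering medium has been developed into a neuromorphic scheme [6]. The closest results are two recent ones. Savinson, Norris, Mishra and Lanthaler [7] found a universality criterion for sums of independently weighted and rescaled copies of one response function. Rahman, Shen and Ozcan [8] obtained error bounds for diffractive processors, which use of order $n^d$ elements to synthesize a Fourier sum with $n$ harmonics per variable. Neither result applies when the only adjustable quantities are the positions of slits and barriers.

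Four results are proved here.

1. If all regions carry inputs, the multiple-slit system is *not universal* (Theorem 1).
2. With one *bias region* of fixed index, as suggested in [1], it is universal. This contains the theorem of [1]. Moreover, $O(n^{\lceil d/2\rceil})$ slits suffice to set all $n^d$ coefficients of a Fourier sum, which gives the error $N^{-s/\lceil d/2\rceil}$ (Theorem 2).
3. This order cannot be improved for any $d\ge2$ (Theorem 3). In particular, $2p-1$ variables cost as much as $2p$ variables.
4. The exact order for the waveguide model (1) is $U^{-s/d}$ (Theorem 4).

Several of the tools are borrowed. Lemma 1 uses the averaging device by which Hörmander [9] constructs fundamental solutions. Storing many numbers in one parameter by an irrational winding is a known technique for classical networks [10], and so is a doubling of the approximation exponent [11]. The lower bounds belong to the counting tradition of Warren [12] and of Alon, Frankl and Rödl [13], and use the trace bound for the rank [14]. For odd $d$ we also use the Post–Widder kernel [15] and a variant of Newman's rational approximation of $|x|$ [16].

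## II. Multiple-slit model without a bias region

We measure lengths in units of $\lambda/2\pi$, so that the wavelength is $2\pi$. A *system* consists of $m\ge d$ consecutive regions of widths $h_1,\dots,h_m$, separated by $m-1$ barriers. Barrier $j$ has a finite non-empty set $R_j\subset\mathbf R$ of slits. The source and the detector have transverse coordinates $r_0$ and $r_m$. As in [1], the amplitude is

$$A(x)=\sum_{r_1\in R_1}\cdots\sum_{r_{m-1}\in R_{m-1}}\ \prod_{j=1}^m\frac{e^{i\nu_jl_j}}{l_j},\qquad l_j=\sqrt{h_j^2+(r_j-r_{j-1})^2}. \tag{2}$$

Each input $x_1,\dots,x_d$ is the refractive index $\nu_j$ of exactly one region. The other $m-d$ regions have fixed indices and are called *bias regions*. The *output* is $P=\kappa|A|^2$, where the *gain* $\kappa>0$ represents the intensity of the source.

Formula (2) is a far-field expression, and we require throughout that $h_j\ge2\pi$. Among the negative results, only the odd case of Theorem 3 uses this requirement.

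We write $\|\cdot\|_E$ for the maximum norm on $E$, and $\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$. Unless stated otherwise, $C$ and $c$ are positive constants depending at most on $d$ and on the smoothness $s$.

***Lemma 1***: Let $B\subset B'$ be concentric open balls of different radii in $\mathbf R^d$, and let $k\ge1$. There is a constant $C_0=C_0(B,B',k)$ such that

$$\int_B|A|^2\le C_0\int_{B'\setminus B}|A|^2 \tag{3}$$

for every finite sum $A=\sum c_ue^{il_u\cdot x}$ whose frequencies $l_u\in\mathbf R^d$ are zeros of some non-zero polynomial $Q$ of degree at most $k$.

***Proof***: Constants in this proof depend on $B,B',k$. Let $\Sigma$ be the unit sphere in the space of complex polynomials of degree at most $k$. For $R\in\Sigma$ there is $\zeta\in\mathbf C^d$ such that $R(e^{i\theta}\zeta)\ne0$ for all real $\theta$. To find it, restrict $R$ to a complex line through the origin on which it is not identically zero, and take a circle avoiding the roots. By compactness of $\Sigma$, we can take $\zeta$ from a fixed finite set, with $|R(e^{i\theta}\zeta)|\ge c$. The function

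$$p_R(x)=\frac1{2\pi}\int_0^{2\pi}\frac{\exp(e^{i\theta}\zeta\cdot x)}{R(e^{i\theta}\zeta)}\,d\theta$$

satisfies $R(\partial)p_R=1$. Each of its derivatives is bounded on $B'$ uniformly in $R$.

Fix a smooth $\chi$ with compact support in $B'$ and equal to 1 on $B$. Then $w_R=\chi-R(\partial)(\chi p_R)$ vanishes on $B$ and outside the support of $\chi$, and its derivatives are also uniformly bounded. On a fixed cube containing $B'$ it has a Fourier series $\sum_\gamma a_\gamma(R)e^{-i\gamma\cdot x}$ with $|a_\gamma(R)|\le C(1+|\gamma|)^{-d-1}$.

Given $\xi\in\mathbf R^d$, let $R\in\Sigma$ be proportional to $z\mapsto Q(\xi+iz)$. Since $R(-i(l_u-\xi))=0$, integration by parts gives $\int Ae^{-i\xi\cdot x}R(\partial)(\chi p_R)\,dx=0$. Let $v$ equal $A$ on $B'\setminus B$ and zero elsewhere. Then

$$|\widehat{\chi A}(\xi)|=|\widehat{w_Rv}(\xi)|\le C\sum_\gamma(1+|\gamma|)^{-d-1}|\hat v(\xi+\gamma)|.$$

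Minkowski's inequality and Plancherel's theorem give (3). ■

***Theorem 1***: Let the compact set $E\subset\mathbf R^d$ have an interior point. There are a smooth $f>0$ and an $\varepsilon>0$ such that $\|f-P\|_E\ge\varepsilon$ for every system without a bias region, whatever its geometry, number of slits and gain.

***Proof***: Here $m=d$. The polynomial

$$\prod_{\sigma\in\{\pm1\}^d}\Big(r_d-r_0-\sum_j\sigma_ju_j\Big)$$

is even in each $u_j$. The substitution $u_j^2=l_j^2-h_j^2$ turns it into a polynomial $Q(l)$ of degree $2^d$, in which $l_1^{2^d}$ has coefficient $\pm1$. The displacements $u_j=r_j-r_{j-1}$ along any trajectory add up to $r_d-r_0$. Hence $Q$ vanishes at all frequencies of $\sqrt\kappa A$.

Take balls $B\subset B'\subset E$ as in Lemma 1, and a smooth $f_0\ge0$ supported in $B$ with integral 1. Put $f=f_0+\varepsilon$. If $\|f-P\|_E<\varepsilon$, then $P\ge f_0$ on $B$ and $P\le2\varepsilon$ on $B'\setminus B$. By (3), $1\le2C_0\varepsilon\operatorname{vol}B'$, which is false for small $\varepsilon$. ■

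## III. Multiple-slit model with one bias region

From now on $p=\lceil d/2\rceil$ and $q=\lfloor d/2\rfloor$. We place a bias region of index 1 in the *middle* of the system. The part before it generates harmonics of $y=(x_1,\dots,x_p)$, and the part after it generates harmonics of $z=(x_{p+1},\dots,x_d)$. Every segment across the bias region then contributes its own phase.

***Lemma 2***: Let

$$T(x)=\sum_{a=1}^{I}\sum_{b=1}^{J}c_{ab}\exp\{i(\alpha_a\cdot y+\beta_b\cdot z)\},$$

where $c_{ab}\in\mathbf C$, $\alpha_a\in\mathbf R^p$, $\beta_b\in\mathbf R^q$, and $J=1$ if $d=1$. Let $E$ be compact and $\varepsilon>0$. There are systems with one bias region and $2pI+qJ$ slits, and with arbitrarily large gains, for which $\|\,|T|^2-P\|_E<\varepsilon$.

***Proof***: Multiplication by $\exp\{i\Lambda(x_1+\dots+x_d)\}$ does not change $|T|$. So, as in [1], we can shift the frequencies, and we suppose that all components of $\alpha_a,\beta_b$ exceed $2\pi$.

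Let $\rho_a$ be the first component of $\alpha_a$, and $\rho'_b$ the last component of $\beta_b$. Let $w_a$ and $w'_b$ be the reciprocals of the products of their remaining components. For $d=1$ put $\rho_1'=0$, $w'_1=1$. Define

$$\mu_{ab}=\sqrt{\eta^2+(\rho_a-\rho'_b)^2},$$

initially with $\eta=1$. Every complex number of modulus at most 2 is a sum of two numbers of modulus 1. Therefore, after listing each $\alpha_a$ twice and fixing a large $\gamma>0$, we can find real $\theta_{ab}$ such that

$$T(x)=\gamma\sum_{a=1}^{2I}\sum_{b=1}^{J}\frac{w_aw'_b}{\mu_{ab}}\exp\{i(\theta_{ab}+\alpha_a\cdot y+\beta_b\cdot z)\}. \tag{4}$$

The right side depends continuously on $\rho_a,\rho'_b,\eta$, uniformly on $E$. It therefore suffices to prove the lemma after an arbitrarily small change of these numbers.

First, by avoiding finitely many hyperplanes, make the $2IJ$ numbers $v_{ab}=(\rho_a-\rho'_b)^2$ distinct. Then the $\rho_a$ are distinct, and so are the $\rho'_b$. The functions $\sqrt{t+v_{ab}}$ are linearly independent on $t>0$. Indeed, a relation would continue analytically to $t>-v$, where $v$ is the smallest $v_{ab}$ occurring in it, and exactly one of its terms would have an unbounded derivative as $t\downarrow-v$. Hence each non-trivial integer combination of these functions has at most countably many zeros. A small change of $\eta$ now makes the $\mu_{ab}$ linearly independent over the rationals.

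We next construct a system depending on a large parameter $\tau$. Its first $p$ regions carry $x_1,\dots,x_p$. Put

$$r_0=-\tau^2,\qquad h_1=\tau^3,\qquad h_2=\dots=h_p=2\pi,$$

and give each of the first $p$ barriers $2I$ slits, at the positions

$$r_{p,a}=\tau\rho_a,\qquad r_{j-1,a}=r_{j,a}-\sqrt{\alpha_{a,j}^2-4\pi^2}\quad(2\le j\le p).$$

With $L=\tau^3+\tau/2$, the distance from the source to slit $a$ of the first barrier is

$$\sqrt{\tau^6+(\tau^2+\tau\rho_a+O(1))^2}=L+\rho_a+O(1/\tau).$$

In region $j$, $2\le j\le p$, the segment joining the two slits labeled $a$ has length exactly $\alpha_{a,j}$. A segment joining different labels has length of order $\tau$, and so contributes a factor $O(1/\tau)$ to (2). Thus, uniformly on $E$, the amplitude arriving at slit $a$ of barrier $p$ is

$$L^{-1}e^{iLx_1}\big(w_ae^{i\alpha_a\cdot y}+O(1/\tau)\big).$$

Construct the last $q$ regions in the same way, starting from the detector and using $x_d,\dots,x_{p+1}$. Barrier $p+1$ then has its slits at $\tau\rho'_b$. The amplitude from its slit $b$ to the detector is $L^{-1}e^{iLx_d}(w'_be^{i\beta_b\cdot z}+O(1/\tau))$. For $d=1$ the detector itself is placed at $\tau\rho_1'$, and this factor is absent.

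Give the bias region the width $\tau\eta$, so that its segments have lengths $\tau\mu_{ab}$. Take $\sqrt\kappa=\gamma\tau L^2$, or $\gamma\tau L$ if $d=1$. We obtain

$$\sqrt\kappa\,|A(x)|=\Big|\gamma\sum_{a,b}\frac{w_aw'_b}{\mu_{ab}}\exp\{i(\tau\mu_{ab}+\alpha_a\cdot y+\beta_b\cdot z)\}\Big|+O(1/\tau). \tag{5}$$

Kronecker's theorem [17] states that, for rationally independent $\mu_{ab}$ and any real $\theta_{ab}$, there is a sequence $\tau\to\infty$ along which $e^{i\tau\mu_{ab}}\to e^{i\theta_{ab}}$ for all $a,b$. Along this sequence (5) tends uniformly to the modulus of (4), and $\kappa\to\infty$. ■

For the rates we use the cube $E_0=[1,2]^d$. Let $\operatorname{osc}(f,t)$ be the largest value of $|f(x)-f(x')|$ for $x,x'\in E_0$ with $|x-x'|_\infty\le t$. For $s>0$, let $\mathcal F_s$ be the class of functions on $E_0$ with $f\ge1/2$ and Hölder norm $\|f\|_{C^s}\le2$.

***Theorem 2***: Systems with one bias region have the following properties.

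(i) Let $f\ge0$ be continuous on a compact set $E\subset\mathbf R^d$. For any $\varepsilon>0$ and any *prescribed* gain, there is a system with $\|f-P\|_E<\varepsilon$.

(ii) Let $f\ge0$ be continuous on $E_0$. For $N\ge2d$ and $\varepsilon>0$, there are a system with at most $N$ slits in total and a gain such that

$$\|f-P\|_{E_0}\le C\operatorname{osc}(f,N^{-1/p})+\varepsilon.$$

(iii) If $f\in\mathcal F_s$, the bound in (ii) can be replaced by $CN^{-s/p}$.

***Proof***: (i) By the Stone–Weierstrass theorem, $\sqrt f$ is a uniform limit of exponential sums. Lemma 2 gives systems with arbitrarily large gains $\kappa'$ and $\|f-\kappa'|A|^2\|_E<\varepsilon/2$. Let $\kappa$ be the prescribed gain and $k=\lfloor\sqrt{\kappa'/\kappa}\rfloor$. Since $\kappa k^2/\kappa'\to1$, we have $\|f-\kappa|kA|^2\|_E<\varepsilon$ for large $\kappa'$. Replace each slit of the first barrier by $k$ distinct slits. As these approach the original position, the new amplitude tends uniformly to $kA$.

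(ii) Let $n\ge0$ be the largest integer with $2d(2n+1)^p\le N$. Then $n+1\ge cN^{1/p}$. By Lemma 2, $N$ slits suffice to approximate $|T|^2$ arbitrarily well, for any trigonometric polynomial $T$ of period 2 and degree at most $n$ in each variable.

Extend $f$ by reflections to a function of period 2. This does not increase its modulus of continuity. Let $\mathcal J$ be a product of Jackson kernels [18]. It is a non-negative trigonometric polynomial of degree at most $n$ in each variable, with integral 1 and first absolute moment at most $C/(n+1)$ on $[-1,1]^d$.

Put $g=\sqrt f$ and $T=\mathcal J*g$. Both $g(x)|g(x')-g(x)|$ and $|g(x')-g(x)|^2$ are at most $|f(x')-f(x)|$. Using Jensen's inequality, we get

$$|T^2-f|\le2g|T-g|+|T-g|^2\le3\int\mathcal J(u)|f(x-u)-f(x)|\,du\le C\operatorname{osc}\Big(f,\frac1{n+1}\Big).$$

(iii) Since $f\ge1/2$, the function $\sqrt f$ has an extension of period 2 with $C^s$ norm at most $C$. Jackson's theorem [18] gives $T$ of degree at most $n$ in each variable with $\|\sqrt f-T\|_{E_0}\le C(n+1)^{-s}$. The same order of error holds for $f-|T|^2$, and Lemma 2 applies as in (ii). ■

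***Corollary***: The theorem of [1] remains true if all $k_u=1$ and the terms of (1) are required to be exactly the trajectories of one system of $d$ barriers with slits.

Indeed, (2) has the form (1), with $\theta_u$ the length of the trajectory in the bias region. The prescribed gain in (i) absorbs the change of the unit of length.

## IV. Multiple-slit model with many bias regions

Lemma 2 controls about $N^2$ phases with about $N$ slits. One might therefore expect that additional bias regions give the error $N^{-2s/d}$ for odd $d$ too. We now prove that they do not improve the order in Theorem 2 for any $d\ge2$.

Divide $E_0$ into $V=n^d$ equal cubes, and let $\Gamma$ be the set of their centers. Fix a smooth $\psi$, $0\le\psi\le1$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. For $\sigma\in\{\pm1\}^\Gamma$ put

$$f_\sigma(x)=1+\delta\sum_{\xi\in\Gamma}\sigma_\xi\,\psi(n(x-\xi)),\qquad\delta=c_0n^{-s}.$$

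For a sufficiently small $c_0=c_0(d,s)\le1/2$, all these functions belong to $\mathcal F_s$.

***Lemma 3***: Let complex numbers $P_\sigma(\xi)$ satisfy $|P_\sigma(\xi)-f_\sigma(\xi)|\le\delta/2$ for all $\sigma$ and all $\xi\in\Gamma$. Then the matrix

$$\Pi_{\sigma,S}=\prod_{\xi\in S}P_\sigma(\xi),\qquad S\subset\Gamma,$$

has rank at least $(9/5)^V>e^{0.58V}$.

***Proof***: The numbers $y_{\sigma\xi}=(P_\sigma(\xi)-1)/\delta$ satisfy $|y_{\sigma\xi}-\sigma_\xi|\le1/2$. Define

$$Y_{\sigma\sigma'}=\prod_{\xi\in\Gamma}\frac{1+\sigma'_\xi y_{\sigma\xi}}{1+\sigma_\xi y_{\sigma\xi}}.$$

Up to a scaling of the rows, the columns of $Y$ are linear combinations of those of $\Pi$. The diagonal entries equal 1. If $\sigma$ and $\sigma'$ differ in $k$ places, then $|Y_{\sigma\sigma'}|\le3^{-k}$. The Cauchy–Schwarz inequality for the singular values gives

$$\operatorname{rank}\Pi\ge\operatorname{rank}Y\ge\frac{|\operatorname{tr}Y|^2}{\sum|Y_{\sigma\sigma'}|^2}\ge\frac{4^V}{2^V(10/9)^V}.\qquad■$$

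For odd $d$ we must show that a region carrying an *input* cannot store of order $N^2$ useful parameters. The difficulty is that neither the lengths nor the coefficients are bounded, so that large terms may almost cancel.

We use Turán's inequality in the form proved in [19]. If $g(t)=\sum_{u=1}^Mc_ue^{il_ut}$ has real frequencies and $I\subset I'$ are intervals, then $\|g\|_{I'}\le(C|I'|/|I|)^{M-1}\|g\|_I$, with an absolute constant $C$. In particular,

$$\|g\|_{[1,2]}\le2\quad\text{implies}\quad|g(t)|\le(C(1+|t|))^M\quad\text{for all real }t. \tag{6}$$

***Lemma 4***: Let $g$ be such a sum with $\|g\|_{[1,2]}\le2$. Let $\Omega\subset\mathbf C$ be the union of the open discs of radius $1/2$ centered at the $l_u$. For every bounded holomorphic function $\Psi$ on $\Omega\times\Omega$,

$$\Big|\sum_{u,v}c_u\bar c_v\Psi(l_u,l_v)\Big|\le(2M)^{CM}\sup|\Psi|.$$

***Proof***: First let $\Psi$ be a holomorphic function of one variable with $|\Psi|\le1$ on $\Omega$. Convolve the indicator of the real $\frac18$-neighborhood of $\{l_u\}$ with $M+3$ copies of the uniform density on $[-b,b]$, where $b=1/(8(M+3))$. The result $\chi\in C^{M+2}$ equals 1 at every $l_u$ and vanishes outside the $\frac14$-neighborhood. It satisfies $|\chi^{(k)}|\le b^{-k}$ for $k\le M+2$.

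On the support of $\chi$, which has measure at most $M/2$, Cauchy's estimate gives $|\Psi^{(k)}|\le4^kk!$. Leibniz's rule and $M+2$ integrations by parts yield

$$|\widehat{\chi\Psi}(t)|\le(2M)^{CM}(1+|t|)^{-M-2}.$$

By Fourier inversion and (6),

$$\Big|\sum_uc_u\Psi(l_u)\Big|=\frac1{2\pi}\Big|\int g(t)\widehat{\chi\Psi}(t)\,dt\Big|\le(2M)^{CM}.$$

Passing to $\overline{\Psi(\bar w)}$ gives the same bound with coefficients $\bar c_u$. Apply the two bounds in succession. ■

Now let $N\le n^d$ and $K=n^{5d}$. Consider one region, with segments $l_{ab}=\sqrt{h^2+(r_a-r'_b)^2}$, $1\le a,b\le N$. Introduce auxiliary positive numbers $\gamma_1,\dots,\gamma_{2N}$ and put

$$H(w)=\prod_{k=1}^{2N}(\gamma_k+w)^K,\qquad\varphi(w)=\frac{H(w)+H(-w)}{(H(w)-H(-w))/w},\qquad\varphi_{ab}=\varphi(l_{ab}).$$

The numerator and denominator of $\varphi$ are even polynomials in $w$, positive for $w>0$. Hence $\varphi_{ab}$ contains no square root. It is a ratio of polynomials of degree at most $2NK$ in the $4N+1$ variables $\vartheta=(h,r_a,r'_b,\gamma_k)$.

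***Lemma 5***: Let $n$ be sufficiently large in terms of $d$ and $s$. For any $h\ge2\pi$ and any real $r_a,r'_b$, one can choose the $\gamma_k$ so that the following holds. Let

$$g(t)=\sum_{a,b}c_{ab}\frac{e^{itl_{ab}}}{l_{ab}},\qquad\|g\|_{[1,2]}\le2.$$

Let $t_0\in[1,2]$ and $v\in[0,2]$, and suppose that $\big||g(t)|^2-v\big|\le\delta/4$ for $|t-t_0|\le1/(4n)$. Then $|\tilde P-v|\le\delta/2$, where

$$\tilde P=\sum_{a,b,a',b'}\frac{c_{ab}\bar c_{a'b'}}{\varphi_{ab}\varphi_{a'b'}}\,\Phi(\varphi_{ab}-\varphi_{a'b'}),\qquad\Phi(w)=\Big(1-\frac{it_0w}K\Big)^{-K}. \tag{7}$$

***Proof***: Put $M=N^2\le n^{2d}$. We first replace the exponentials by rational functions. Let $X$ have the gamma distribution with shape $K$ and mean 1, so that $\mathbb Ee^{wX}=(1-w/K)^{-K}$ for $\operatorname{Re}w<K$. Then

$$P^*:=\mathbb E|g(t_0X)|^2=\sum_{a,b,a',b'}\frac{c_{ab}\bar c_{a'b'}}{l_{ab}l_{a'b'}}\,\Phi(l_{ab}-l_{a'b'}).$$

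By Chernoff's bound, the event $|X-1|>1/(8n)$ has probability at most $2\exp(-K/(256n^2))$. Outside this event, $|g(t_0X)|^2$ is within $\delta/4$ of $v$. By (6),

$$\mathbb E(|g(t_0X)|^2+2)^2\le C^M\,\mathbb Ee^{8MX}\le C^Me^{16M},$$

since $K\ge16M$. The Cauchy–Schwarz inequality gives

$$|P^*-v|\le\delta/4+\exp\big(Cn^{2d}-n^{5d-2}/512\big). \tag{8}$$

Next we remove the square roots. Arrange the $2N$ numbers $r_a,r'_b$ in non-decreasing order. For $k<2N$ let $\gamma_k$ be the larger of $h$ and the $k$-th gap, and let $\gamma_{2N}=h$. Each $|r_a-r'_b|$ is a sum of fewer than $2N$ gaps. So for each $l=l_{ab}$ there is a $k$ with $\gamma_k\le l\le2N\gamma_k$. On the disc $|w-l|\le l/2$,

$$\Big|\frac{\gamma_k-w}{\gamma_k+w}\Big|^2=1-\frac{4\gamma_k\operatorname{Re}w}{|\gamma_k+w|^2}\le1-\frac4{25N}.$$

The other factors of $H(-w)/H(w)$ have modulus at most 1 there. Consequently $\varphi$ is holomorphic on this disc, and

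$$|\varphi(w)-w|\le\eta|w|,\qquad\eta=4e^{-2K/(25N)}\le4\exp(-n^{4d}/13). \tag{9}$$

Let $\Omega$ be the set of Lemma 4 for the frequencies $l_{ab}$. We claim that

$$|\varphi(w)-\varphi(w')-(w-w')|\le19\eta|w-w'|\quad\text{for }w,w'\in\Omega. \tag{10}$$

Choose $l=l_{ab}$ with $|w-l|<1/2$. Since $h\ge2\pi$, we have $1/2\le l/8$. If $|w-w'|\le l/8$, both points lie within $l/4$ of $l$, where (9) and Cauchy's estimate give $|\varphi'-1|\le6\eta$. Otherwise $|w|\le9|w-w'|$ and $|w'|\le10|w-w'|$, and we apply (9) at each point. This proves (10).

For $w,w'\in\Omega$, the number $\zeta=it_0(w-w')/K$ satisfies $|\operatorname{Re}\zeta|\le2/K$. Hence $|\Phi(w-w')|\le e^4$ and $|\zeta|\le3|1-\zeta|$. By (10), replacing $w,w'$ by $\varphi(w),\varphi(w')$ multiplies $1-\zeta$ by a factor within $57\eta$ of 1. As $K\eta\to0$, the function

$$\Psi(w,w')=\frac{ww'}{\varphi(w)\varphi(w')}\,\Phi(\varphi(w)-\varphi(w'))-\Phi(w-w')$$

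is holomorphic on $\Omega\times\Omega$ and bounded by $CK\eta$. Lemma 4, applied with the coefficients $c_{ab}/l_{ab}$, gives

$$|\tilde P-P^*|\le\exp\big(Cn^{2d}\ln n-n^{4d}/13\big). \tag{11}$$

For large $n$, the exponential terms in (8) and (11) add up to less than $\delta/4=c_0n^{-s}/4$. ■

***Theorem 3***: Let $d\ge2$ and $s>0$. For every $N\ge1$ there is $f\in\mathcal F_s$ such that

$$\|f-P\|_{E_0}\ge cN^{-s/\lceil d/2\rceil}$$

for every system with at most $N$ slits in *each* barrier. The gain, the order of the inputs, and the number, positions and indices of the bias regions are arbitrary.

***Proof***: The set of systems grows with $N$, so it suffices to treat large $N$. Take $n=\lceil(50N)^{1/p}\rceil$. Suppose that every $f_\sigma$ is within $\delta/4$ of the output $P_\sigma$ of such a system. We shall contradict Lemma 3. Divide the $\sigma$ into at most $d!$ groups according to the order of the inputs in their systems, and consider one group.

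*Even $d$.* Let $y$ be the first $q$ inputs met by the photon, and $z$ the remaining $q$. Cutting (2) at a barrier that separates them gives

$$\sqrt\kappa A=\sum_{a=1}^NF_a(y)G_a(z),$$

with zero terms added if necessary. Regard the real and imaginary parts of the grid values $F_a(y),G_a(z)$ as variables. Their number is $W=4Nn^q\le0.08V$.

Each $P_\sigma(\xi)$ is the value of a quartic polynomial, depending only on $\xi$, at a point of $\mathbf R^W$ depending only on $\sigma$. Thus, within the group, every column of $\Pi$ consists of the values of a polynomial of degree at most $4V$. The space of such polynomials has dimension

$$\binom{4V+W}{W}\le\Big(\frac{e(4V+W)}W\Big)^W\le(51e)^{0.08V}\le e^{0.4V}. \tag{12}$$

Hence $\operatorname{rank}\Pi\le d!\,e^{0.4V}$, which contradicts Lemma 3 for large $n$.

*Odd $d$.* Let $t$ be the middle input, and let $y$ and $z$ be the $q$ inputs before and after it. Cutting (2) on both sides of the region carrying $t$ gives

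$$\sqrt\kappa A=\sum_{a,b=1}^NF_a(y)G_b(z)\frac{e^{itl_{ab}}}{l_{ab}}.$$

For each $\sigma$ choose the $\gamma_k$ by Lemma 5; they depend only on the geometry of this region. At a grid point $\xi=(y,t_0,z)$ apply that lemma with $c_{ab}=F_a(y)G_b(z)$ and $v=f_\sigma(\xi)$. Its hypotheses hold because $P_\sigma\le4$ on $E_0$ and $f_\sigma$ is constant within distance $1/(4n)$ of $\xi$. We obtain numbers $\tilde P_\sigma(\xi)$ satisfying the hypothesis of Lemma 3, and we form $\Pi$ from them.

By (7), $\tilde P_\sigma(\xi)$ is a quartic polynomial in $W=4Nn^q\le0.08V$ variables as above. Its coefficients are formed from at most $nN^4$ fixed rational functions of $\vartheta$, each of degree at most $n^C$. They have a common denominator $Z(\vartheta)$ of degree at most $n^C$, with a larger $C$. This denominator can be chosen non-zero at all the parameters in use, because the numerator and denominator of each $\varphi_{ab}$ are positive and $\Phi$ has no real pole.

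Multiply each row of $\Pi$ by its value of $Z^V$. Within the group, every column now consists of the values of a polynomial of degree at most $4V$ in the $W$ variables and at most $Vn^C$ in the $4N+1$ variables $\vartheta$. By (12),

$$\operatorname{rank}\Pi\le d!\,e^{0.4V}(Vn^C+1)^{4N+1}\le\exp(0.4V+Cn^p\ln n).$$

Since $p<d$, this again contradicts Lemma 3 for large $n$.

In both cases some $f_\sigma$ is at distance more than $\delta/4\ge cN^{-s/p}$ from every output. ■

***Corollary***: For $d\ge2$ and small $\varepsilon$, the least number of slits sufficient to approximate every function of $\mathcal F_s$ within $\varepsilon$ lies between $c\,\varepsilon^{-\lceil d/2\rceil/s}$ and $C\varepsilon^{-\lceil d/2\rceil/s}$.

## V. Waveguide model

Lemma 3 also gives the exact rate in the original theorem of [1]. The order $U^{-s/d}$ is classical for approximation by $U$ harmonics with integer frequencies [20]. Here the frequencies are arbitrary and $|g|^2$ contains about $U^2$ harmonics, so the lower bound needs its own proof.

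***Theorem 4***: For $d\ge1$, $s>0$ and $U\ge1$,

$$cU^{-s/d}\le\sup_{f\in\mathcal F_s}\inf_g\|f-|g|^2\|_{E_0}\le CU^{-s/d},$$

where $g$ runs over the sums (1) with at most $U$ terms. The lower bound holds even for arbitrary complex coefficients.

***Proof***: For the upper bound, take the polynomial $T$ from the proof of Theorem 2(iii), with the largest $n$ such that $(2n+1)^d\le U$. After a shift of frequencies, $T=\sum c_ue^{i\omega l_u\cdot x}$ with all $l_u^j>0$. We use the rounding argument of [1]. Let $\theta_u\to\infty$ with $\omega\theta_u\equiv\arg c_u\pmod{2\pi}$, and put $k_u=\lfloor|c_u|l_u^1\cdots l_u^d\theta_u\rfloor+1$. Then $g\to T$ uniformly.

For the lower bound, suppose that every $f_\sigma$ is within $\delta/2$ of some $P_\sigma=|g_\sigma|^2$. Label $\Gamma$ by $j\in\{0,\dots,n-1\}^d$. The grid values of an exponential sum with $U$ terms have the form

$$\sum_{u=1}^Uc_uz_{u1}^{j_1}\cdots z_{ud}^{j_d}.$$

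A product of at most $V$ of these values is a polynomial invariant under permutations of the $U$ blocks $(c_u,z_{u1},\dots,z_{ud})$. Give the exponent vector $v=(v_0,\dots,v_d)$ of a block the weight $|v|=v_0+(v_1+\dots+v_d)/n$. Every monomial of the product has total weight at most $(d+1)V$. All these products therefore lie in a space whose dimension $D$ is the number of multisets of $U$ exponent vectors with total weight at most $(d+1)V$.

For $0<\beta\le1$ and $0<b\le1/2$, the generating function of multisets gives

$$D\,b^Ue^{-\beta(d+1)V}\le\prod_v(1-be^{-\beta|v|})^{-1}\le\exp\Big(2b\sum_ve^{-\beta|v|}\Big)\le\exp\big(2b(2/\beta)^{d+1}V\big).$$

Take $\beta=1/(12(d+1))$ and $b=(\beta/2)^{d+1}/24$. Let $n$ be the least positive integer with $U\ln(1/b)\le n^d/12$. Then $D\le e^{V/4}$.

The matrix $\Pi$ is the entrywise product of a matrix of rank at most $D$ and its complex conjugate. Its rank is thus at most $D^2\le e^{V/2}$, contrary to Lemma 3. Since $n\le CU^{1/d}$, we have $\delta/2\ge cU^{-s/d}$. ■

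For $d=1$, a system with one bias region and $N$ slits has $N$ trajectories. Theorem 4 therefore shows that Theorem 2(iii) is optimal among such systems in this case too.

## Conclusion

The geometric correlation of paths prevents universality when all regions carry inputs, and one bias region removes this obstruction. For $d\ge2$, accuracy $\varepsilon$ on $\mathcal F_s$ then requires of order $\varepsilon^{-\lceil d/2\rceil/s}$ slits, whereas the waveguide model requires of order $\varepsilon^{-d/s}$ distinct paths.

These results count elements in the idealized model (2). The construction gives no bound on the size of the device, on its gain, or on the precision with which the slits must be placed. The optimal rates under such restrictions remain to be found.
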